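# Error floor of two-spin entangling exchange gates in Gaussian $1/f^\alpha$ charge noise, $1\le\alpha\le2$: a bound for all open-loop controls at finite noise strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charge noise multiplies the exchange coupling of two quantum-dot spins by a random factor $e^{v(t)}$. We prove that this sets an error floor for every entangling gate. The bound holds at finite noise strength and for every open-loop protocol on the two spins, even with perfect, arbitrarily fast single-spin control. The noise is stationary and Gaussian. Its spectrum is a superposition of Lorentzians and is at least $P_0/\omega^\alpha$, $1\le\alpha\le2$, from the inverse of the allowed duration up to the largest exchange $J_{\rm m}$. The exact average infidelity is then at least a gate-dependent constant times $\min\{1,P_0J_{\rm m}^{1-\alpha}\}/K$, where $K$ is the mean peak value of $e^v$. We also optimize $\mathrm{SWAP}^k$ gates, $0<k\le1$, to leading order in scale-free noise with $0<\alpha<3$, allowing any duration. The optimum is positive exactly when $1\le\alpha\le2$. For $1<\alpha\le2$ it is of order $P_0J_{\rm m}^{1-\alpha}k^{(2+\alpha)/4}$.

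*Introduction.—* Two-qubit gates in semiconductor quantum dots are driven by the exchange interaction, which grows exponentially with a control voltage. Electrical noise therefore changes the exchange by a random factor whenever it is switched on. Measured spectra are close to $1/f^\alpha$ over many decades, and this noise is a leading source of gate error [1,2].

Khromets and Baugh [3] used fractional calculus to find the best exchange pulse in such noise, to leading order and with exchange as the only control. They found that long, weak pulses are favored in stationary noise, and suggested that strong exchange may be unnecessary. Trout *et al.* [4] solved a related single-axis problem. With noncommuting controls one can do much more. Composite pulses cancel static amplitude errors [5], including errors in two-spin couplings [6], and the first-order response can be removed at any finite set of frequencies [7]. In broadband noise, particular sequences are usually assessed with filter functions [8,9]. General bounds address the time needed for robustness [10], give guaranteed fidelities [11], or are perturbative and depend on the protocol [12]. These results do not say whether a sufficiently elaborate sequence can make the true gate error arbitrarily small.

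In this Letter, we show that it cannot, for two spins with bounded exchange under open-loop control in Gaussian noise with $1\le\alpha\le2$. Perturbation theory is not enough for this purpose, since its remainder grows with the length of the sequence. We instead reveal the noise one time scale at a time and follow a matrix that extrapolates the gate to zero exchange. Slow noise is handled by a composition rule for this matrix, and fast noise by the time-reversal symmetry of exchange. The same tools give the leading-order optimum up to constants for $1<\alpha\le2$.

*Exchange gate fidelity.—* With $\hbar=1$, the two spins evolve under
$$
\tfrac14J(t)e^{v(t)}\,\vec\sigma_1\cdot\vec\sigma_2+\vec B_1(t)\cdot\vec\sigma_1+\vec B_2(t)\cdot\vec\sigma_2,\qquad 0\le J(t)\le J_{\rm m}.
$$
Here $v=\varkappa\tilde v$ is the voltage noise multiplied by the sensitivity $\varkappa$ of Ref. [3]. The fields $\vec B_{1,2}$ are noiseless and unrestricted. We write $\langle v(t)v(0)\rangle=\int P(\omega)e^{i\omega t}d\omega/2\pi$, so our spectrum $P$ includes the factor $\varkappa^2$.

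We work in the magic basis [13]. In it, single-spin gates form $SO(4)$, and $\frac14\vec\sigma_1\cdot\vec\sigma_2=\frac14-ss^T$ with $s$ the real singlet vector. The reality of the exchange matrix expresses its time-reversal symmetry [14]. In the frame of the fields, the gate is $OW(T)$, where $O\in SO(4)$ and
$$
\dot W=-ie^{v(t)}H(t)W,\qquad W(0)=1. \tag{1}
$$

A *protocol* is a deterministic pair $(H,O)$ in which $H(t)$ is measurable, real, symmetric and traceless, with $\|H\|\le J_{\rm m}$. We set $H=0$ outside $[0,T]$. Every physical control gives a protocol. Conversely, any such $H$ equals $4J_{\rm m}(\frac14-\varrho)$ for a real density matrix $\varrho$. Rapid switching of $s$ among the eigenvectors of $\varrho$ approximates $H$ weakly, and the propagators then converge for each noise path. Protocols are thus limits of physical controls with exchange $4J_{\rm m}$.

For a target gate $W_*$, we use the infidelity of Ref. [3] without expanding it:
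$$
\mathscr F=1-\tfrac14\big|\operatorname{tr}W_*^\dagger OW(T)\big|.
$$
Throughout, $\|\cdot\|$ is the operator norm and $|\cdot|$ the Frobenius norm. Complex conjugation, $\operatorname{Re}$ and $\operatorname{Im}$ act entrywise. Define
$$
\delta=\big\|\operatorname{Im}(W_*\otimes\overline W_*)\big\|\in[0,1].
$$
This number is unchanged by single-spin gates. It vanishes exactly when $W_*$ is real up to a phase, that is, when $W_*$ is a product gate or a product gate times SWAP. Hence $\delta>0$ for every entangling gate, and $\delta=|\sin\pi k|$ for $\mathrm{SWAP}^k$.

*Minimization problem.—* We minimize $\langle\mathscr F\rangle$ over all protocols. The positive constants $c,C$ are absolute, except that they may depend on $\alpha$ in Theorem 2 and its proof.

**Theorem 1.** *Let $v$ be a centered stationary Gaussian process with continuous paths, and let $K=\langle\sup_{[0,T]}e^{v}\rangle$. Suppose that, for some $0<\eta\le1$ and $\Omega\ge1/T$,*
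$$
P(\omega)\ge\eta\,\min\{T,\ |\omega|^{-1},\ \Omega\,\omega^{-2}\}\quad\text{for all }\omega. \tag{2}
$$
*Then every protocol of duration at most $T$ satisfies*
$$
\langle\mathscr F\rangle\ge c\,\delta^2\eta\,\min\Big\{1,\frac{\delta\,\Omega}{KJ_{\rm m}}\Big\}. \tag{3}
$$

Nothing is assumed about the number of pulses or their bandwidth. The protocol need not even produce $W_*$ without noise. The product $KJ_{\rm m}$ measures the largest exchange that actually occurs, and $K$ is close to 1 when the relative drift of the exchange is small. If a $1/f$ band extends to $\Omega\ge KJ_{\rm m}/\delta$, both $K$ and $J_{\rm m}$ drop out of (3).

**Corollary.** *Let $v$ be centered, stationary, Gaussian and continuous, and let $1\le\alpha\le2$.*

*(i) Suppose that $P$ is a superposition of Lorentzians centered at zero, as for any ensemble of two-level fluctuators. If $J_{\rm m}T\ge1$ and $P(\omega)\ge P_0\omega^{-\alpha}$ on $[1/T,J_{\rm m}]$, then every protocol of duration at most $T$ has*
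$$
\langle\mathscr F\rangle\ge c\,\delta^3K^{-1}\min\{1,P_0J_{\rm m}^{1-\alpha}\}.
$$

*(ii) If $P(\omega)\le P_0|\omega|^{-\alpha}$ for all $\omega$ and $\langle v^2\rangle\le1$, then each $\mathrm{SWAP}^k$, $0<k\le1$, has a protocol of duration at most $C/J_{\rm m}$ with*
$$
\langle\mathscr F\rangle\le C\big(P_0J_{\rm m}^{1-\alpha}+\langle v^2\rangle^2\big).
$$

In (i), $P$ decreases and $\omega^2P$ increases for $\omega>0$. Hence (2) holds with $\Omega=J_{\rm m}$ and $\eta=\min\{1,P_0J_{\rm m}^{1-\alpha}\}$, and Theorem 1 applies. Part (ii), proved in Appendix D, shows that the scale of the floor is correct in weak noise.

To find the dependence on $k$ and $\alpha$, we pass to leading order. Let $W_0$ solve (1) with $v=0$, and define the error curve [15]
$$
\Lambda(t)=-i\int_0^tW_0^\dagger HW_0\,dt'.
$$
If the noiseless gate is correct, then $\mathscr F\simeq\frac18|\int v\,d\Lambda|^2$. For $P=P_0|\omega|^{-\alpha}$, the average of this term is $P_0\mathcal E_\alpha/8$, where
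$$
\mathcal E_\alpha=\int\Big|\int e^{i\omega t}d\Lambda(t)\Big|^2\frac{d\omega}{2\pi|\omega|^{\alpha}}. \tag{4}
$$
Without single-spin control, (4) is the cutoff-free form of the functional minimized in Ref. [3]. Let $E_\alpha(k)$ be the infimum of (4) over protocols of any duration with $J_{\rm m}=1$ whose noiseless gate is $\mathrm{SWAP}^k$, up to a phase. Rescaling time shows that the infimum for general $J_{\rm m}$ is $J_{\rm m}^{1-\alpha}E_\alpha(k)$.

**Theorem 2.** *Let $0<k\le1$ and $0<\alpha<3$. Then $E_\alpha(k)>0$ if and only if $1\le\alpha\le2$. For $1<\alpha\le2$,*
$$
c\,k^{(2+\alpha)/4}\le E_\alpha(k)\le C\,k^{(2+\alpha)/4}. \tag{5}
$$

*Extrapolated propagator.—* Let $G$ be the propagator over a time interval, and let $X$ be its derivative under a constant shift of $v$. Then $Y=G-X$ is the linear extrapolation of $G$ to zero exchange. It is close to the identity on a short interval, but close to the target for a robust gate. We show that passing from one to the other has a cost.

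For consecutive intervals, labeled 1 and 2, the product rule gives $\tilde G=G_2G_1$ and $\tilde X=X_2G_1+G_2X_1$. Hence
$$
\tilde Y=\tilde G-\tilde X=Y_2Y_1-X_2X_1. \tag{6}
$$
Define
$$
\nu(Y)=\|Y\|+\|\operatorname{Im}Y\|,\qquad f(Y)=\frac1{\max\{1,\nu(Y)\}}.
$$
The real norm $\nu\le2\|\cdot\|$ is submultiplicative, since $\operatorname{Im}(AB)=(\operatorname{Im}A)B+\bar A\operatorname{Im}B$. Thus $f$ is 2-Lipschitz and $f(A)f(B)\le f(AB)$.

**Lemma 1.** *(a) Any matrices related by (6) satisfy $f(Y_1)f(Y_2)\le f(\tilde Y)+|X_1|^2+|X_2|^2$.*

*(b) A random matrix $\tilde Y$ with mean $Y$ satisfies $\langle f(\tilde Y)\rangle\le f(Y)+4\langle|\tilde Y-Y|^2\rangle$.*

*(c) Let $a(t)$ be bounded, symmetric and anti-Hermitian. Let $\dot U=aU$ and $\dot Z=a(U+Z)$, with $U(0)=1$ and $Z(0)=0$. Then $Y=U-Z$ satisfies*
$$
\|Y(t)\|\le1+\tfrac12|Z(t)|^2,\qquad \|\operatorname{Im}Y(t)\|\le|Z(t)|^2+2\int_0^t\|a\|\,|Z|^2dt'. \tag{7}
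$$

*Proof.* Part (a) follows from (6) and the two properties of $f$ just stated.

For (b), the function $\chi(x)=1/\max\{1,x\}$ is nonincreasing on $\mathbb R$, and $\chi(x)-x^2$ is concave. Choose a real-linear functional $\ell\le\nu$ with $\ell(Y)=\nu(Y)$. Jensen's inequality gives
$$
\langle f(\tilde Y)\rangle\le\langle\chi(\ell(\tilde Y))\rangle\le f(Y)+\operatorname{Var}\ell(\tilde Y)\le f(Y)+4\langle|\tilde Y-Y|^2\rangle .
$$

For (c), the matrix $U^{-1}Z=\int U^{-1}aU\,dt$ is anti-Hermitian, so $Y^\dagger Y=1+Z^\dagger Z$. This gives the first bound, and also $\|Y^{-1}\|\le1$. Since $\dot Y=-aZ$ and $a^T=a$,
$$
\frac{d}{dt}\big(Y^TY+Z^TZ\big)=4Z^TaZ. \tag{8}
$$
Therefore $2i(\operatorname{Im}Y)^TY=-Z^TZ-Z^\dagger Z+4\int Z^TaZ\,dt$, which gives the second bound. ∎

Identity (8) is where time reversal enters. It contains no derivative of the control, so rapid modulation cannot evade it.

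*Scale decomposition of the noise.—* We turn to Theorem 1 and assume $\delta>0$. Let $C_0\ge1$ be an absolute constant, fixed below. Condition (2) survives the replacement of $(\eta,\Omega)$ by $(\eta\Omega/\Omega',\Omega')$ for any $\Omega'\ge\Omega$. It therefore suffices to prove $\langle\mathscr F\rangle\ge c\delta^2\eta$ when $\Omega\ge C_0KJ_{\rm m}/\delta$. In units with $\Omega=1$,
$$
T\ge1,\qquad KJ_{\rm m}\le\delta/C_0,\qquad\text{and we put }\ \varepsilon=\langle\mathscr F\rangle/\eta\ge\langle\mathscr F\rangle. \tag{9}
$$

To remove global phases, let $U=W(T)\otimes\overline W(T)$. Its generator is $e^vA$, with $A=-i(H\otimes1-1\otimes H)$ symmetric and anti-Hermitian, and $\|A\|\le2J_{\rm m}$. The corresponding target $U_*=O^TW_*\otimes O^T\overline W_*$ satisfies
$$
f(U_*)=\frac1{1+\delta}\le1-\frac\delta2,\qquad |U-U_*|^2=32\big[1-(1-\mathscr F)^2\big]\le64\mathscr F. \tag{10}
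$$
Let $U_I$ be the propagator over an interval $I$. We write $\partial_h$ for the derivative under $v\to v+uh$ at $u=0$, and $\partial_I$ when $h$ is the indicator of $I$.

Choose $N\ge1$ with $T\le2^N\le2T$. For an offset $t_0\in[0,2^N)$ and $0\le j\le N$, let $\mathcal D_j$ consist of the intervals $t_0+2^j[m,m+1]$, $m\in\mathbb Z$. Let $\phi_I$ be the tent function of height 1 supported on $I$. Appendix A shows that, with $\sigma^2=c\eta$ and $c$ small, the noise can be realized as
$$
v=y_N+\sigma\sum_{j=1}^N\sum_{I\in\mathcal D_j}\xi_I\phi_I+z. \tag{11}
$$
All terms are independent. The process $y_N$ is Gaussian, the $\xi_I$ are standard normal variables, and $z$ is the Ornstein–Uhlenbeck process with spectrum $\sigma^2/(1+\omega^2)$.

Let $\mathbb E_j$ denote expectation conditional on $y_N$, on the values of $z$ at $t_0+\mathbb Z$, and on all $\xi_I$ at levels above $j$. Then $M_j=\mathbb E_jU$ is a martingale as $j$ decreases. For $I\in\mathcal D_j$, put
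$$
G_I=\mathbb E_jU_I,\qquad X_I=\mathbb E_j\partial_IU_I,\qquad Y_I=G_I-X_I.
$$
Since $z$ is Markov, the noises on different intervals of $\mathcal D_j$ are independent under $\mathbb E_j$. So $M_j$ is the time-ordered product of the contractions $G_I$. For $h$ supported in $I$,
$$
\mathbb E_j\partial_hU=M_j^{>I}\,(\mathbb E_j\partial_hU_I)\,M_j^{<I}, \tag{12}
$$
where the outer factors are the products over later and earlier intervals.

On a unit cell $I=[t_I,t_I+1]\in\mathcal D_0$, define
$$
\Gamma_I(t)=\mathbb E_0\partial_{[t_I,t]}U,\qquad \Gamma_I^\circ(t)=\mathbb E_0\partial_{[t_I,t]}U_I,\qquad \|\Gamma\|_*^2=|\Gamma(t_I+1)|^2+\int_I|\Gamma|^2dt.
$$
The next two lemmas are proved in Appendices A and B. The first bounds the sensitivities on all scales together, with no loss in $N$.

**Lemma 2.** *For some offset $t_0$,*
$$
\sum_{j=0}^N\sum_{I\in\mathcal D_j}\big\langle|\mathbb E_j\partial_IU|^2\big\rangle+\sum_{I\in\mathcal D_0}\big\langle\|\Gamma_I\|_*^2\big\rangle\le C\varepsilon. \tag{13}
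$$

**Lemma 3.** *There is an absolute constant $\rho_0>0$ with the following property. If $I\in\mathcal D_0$ and $\|A(t)\|\,\mathbb E_0e^{v(t)}\le\rho_0$ on $I$, then $1-f(Y_I)\le C\|\Gamma_I^\circ\|_*^2$.*

*Error floor.—* We now prove Theorem 1. Fix the offset given by Lemma 2. Let $\mathcal A_j$ be the event that $|M_i-U_*|\le\frac12$ for all $i\ge j$. By Doob's maximal inequality and (10), $\mathcal A_0$ fails with probability at most $C\varepsilon$.

On $\mathcal A_j$, the singular values of $M_j$ are at least $\frac12$. All its factors are contractions, so the same holds for $M_j^{>I}$ and $M_j^{<I}$. These outer factors can thus be removed from (12) at the cost of a factor 4. Lemma 2 gives
$$
\sum_{j=0}^N\Big\langle1_{\mathcal A_j}\sum_{I\in\mathcal D_j}|X_I|^2\Big\rangle+\Big\langle1_{\mathcal A_0}\sum_{I\in\mathcal D_0}\|\Gamma_I^\circ\|_*^2\Big\rangle\le C\varepsilon. \tag{14}
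$$

For $I\in\mathcal D_j$ with $j\ge1$, form $\tilde G_I,\tilde X_I,\tilde Y_I$ from its two halves as in (6). Under $\mathbb E_j$, these matrices depend only on $\xi_I$, and their means are $G_I,X_I,Y_I$.

Conditioning $M_{j-1}-M_j$ additionally on $\xi_I$ alone gives $M_j^{>I}(\tilde G_I-G_I)M_j^{<I}$. For different $I$, these are projections onto orthogonal subspaces. Conditioning $\mathbb E_{j-1}\partial_IU$ in the same way gives $M_j^{>I}\tilde X_IM_j^{<I}$. Hence, on $\mathcal A_j$,
$$
\sum_I\mathbb E_j|\tilde G_I-G_I|^2\le16\,\mathbb E_j|M_{j-1}-M_j|^2,\qquad \mathbb E_j|\tilde X_I|^2\le16\,\mathbb E_j|\mathbb E_{j-1}\partial_IU|^2.
$$
The derivative $\partial_I$ is the sum of the derivatives on the two halves. Orthogonality of martingale increments, (10) and (13) therefore yield
$$
\sum_{j=1}^N\Big\langle1_{\mathcal A_j}\sum_{I\in\mathcal D_j}|\tilde Y_I-Y_I|^2\Big\rangle\le C\varepsilon. \tag{15}
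$$

Let $\Phi_j=\prod_{I\in\mathcal D_j}f(Y_I)$ and $\tilde\Phi_j=\prod_{I\in\mathcal D_j}f(\tilde Y_I)$. Only finitely many factors differ from 1. For numbers in $[0,1]$ we have $\prod a_I-\prod b_I\le\sum(a_I-b_I)_+$. Lemma 1(a,b) and conditional independence then give
$$
\Phi_{j-1}\le\tilde\Phi_j+\sum_{I\in\mathcal D_{j-1}}|X_I|^2,\qquad \mathbb E_j\tilde\Phi_j\le\Phi_j+4\sum_{I\in\mathcal D_j}\mathbb E_j|\tilde Y_I-Y_I|^2.
$$
Multiply the first inequality by $1_{\mathcal A_{j-1}}$ and the second by $1_{\mathcal A_j}\ge1_{\mathcal A_{j-1}}$. Averaging and summing over $j$, with (14) and (15), we obtain
$$
\langle1_{\mathcal A_0}\Phi_0\rangle\le\langle1_{\mathcal A_N}\Phi_N\rangle+C\varepsilon. \tag{16}
$$

It remains to estimate the two ends. At most two intervals of $\mathcal D_N$ meet $(0,T)$, and
$$
\Phi_N\le f(U_*)+2|M_N-U_*|+2\sum_{I\in\mathcal D_N}|X_I|.
$$
By (10) and (14), $\langle1_{\mathcal A_N}\Phi_N\rangle\le1-\delta/2+C\sqrt\varepsilon$.

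At the finest level, $\mathbb E_0e^{v(t)}\le\mathbb E_0\sup_{[0,T]}e^v$ for $t\in[0,T]$. By Markov's inequality, the hypothesis of Lemma 3 holds in every cell, except on an event of probability at most $2KJ_{\rm m}/\rho_0$. This is at most $\delta/4$ if $C_0\ge8/\rho_0$. Lemma 3 and (14) give $\langle1_{\mathcal A_0}\Phi_0\rangle\ge1-\delta/4-C\varepsilon$.

Inserting both estimates into (16) gives $\delta\le C(\varepsilon+\sqrt\varepsilon)$. Hence $\varepsilon\ge c\delta^2$, which proves Theorem 1. ∎

*Optimal pulses.—* The lower bounds in Theorem 2 are proved in Appendix C. Here we construct pulses that match them.

Up to a phase, $\mathrm{SWAP}^k=\exp[-\frac{i\pi k}4\operatorname{diag}(1,1,1,-3)]$. This is a product of six rotations $e^{-i\theta\sigma_z/2}$ with $\theta=\pi k/4<1$, two in each of the coordinate planes $(1,4)$, $(2,4)$, $(3,4)$. The quantity $\sqrt{\mathcal E_\alpha}$ is a seminorm of $\Lambda$, invariant under time translation and unitary conjugation. It therefore suffices to treat one rotation.

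Identify $\mathfrak{su}(2)$ with $\mathbb R^3$. The axes $e_1$ and $e_2$ correspond to the real matrices $\sigma_x$ and $\sigma_z$, and are driven by the noisy exchange. The axis $e_3$ corresponds to $\sigma_y$. It generates real rotations and is driven by the noiseless fields.

Take $\Delta\ge1$ and an integer $n\ge1$. Put $r=(1+\Delta^2)^{-1/2}$ and $\tau=8\pi nr$. The block $B_\pm$ applies the noiseless field $\pm\Delta e_3$ for a time $\tau$. The noisy drive is $e_1$ during the first half and $-e_1$ during the second.

Each half is a rotation by $4\pi n$, so its gate is the identity. In $B_+$, the mean velocity of $\Lambda$ is $r^2(e_1+\Delta e_3)$ in the first half and $r^2(-e_1+\Delta e_3)$ in the second. The curve is therefore a drift of speed $r$ plus a circular motion of size at most $2r$ and speed at most 1. The circular part vanishes at the ends of each half. The net displacement of $B_\pm$ is $\pm pe_3$, where $p=\tau r^2\Delta$.

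Let $R_i(\varphi)$ be a rotation about $e_i$ at constant speed, lasting a time $\tau$. Apply, in this order,
$$
R_1(\varphi),\quad B_+,\quad R_1(-2\varphi),\quad B_-,\quad R_1(\varphi),\quad R_2(\theta). \tag{17}
$$
The gate is $R_2(\theta)$. The displacements along $e_1$ cancel, and the two tilted blocks together contribute $\pm2p\sin\varphi\;e_2$. We take $2p|\sin\varphi|=\theta$ with $|\varphi|\le\pi/2$, and choose the sign of $\varphi$ so that $\Lambda$ closes.

For $1<\alpha\le2$, choose
$$
\tau_0=\theta^{-(2-\alpha)/(4\alpha-4)}\ge1,\qquad \Delta=\tau_0/\sqrt\theta,\qquad n=\lceil\tau_0\Delta\rceil.
$$
Then $17\tau_0\le\tau\le C\tau_0$, and $p\ge8\sqrt\theta$. The numbers $p$, $r\tau$ and $|\varphi|$ are all $O(\sqrt\theta)$. So $\varphi$ exists, and all drives respect the amplitude bound.

Split $\Lambda$ into its piecewise linear part and its circular part. The first has size $O(\sqrt\theta)$ and speed $O(\sqrt\theta/\tau)$. For a closed curve and $0\le\alpha\le2$, Hölder's inequality gives
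$$
\mathcal E_\alpha\le\|\Lambda\|_{L^2}^{\alpha}\|\dot\Lambda\|_{L^2}^{2-\alpha}. \tag{18}
$$
Applying this to the two parts,
$$
\mathcal E_\alpha\le C\big(\theta\tau^{\alpha-1}+r^\alpha\tau\big)\le C\theta^{(2+\alpha)/4}.
$$
This is the upper bound in (5). The chosen duration balances slow noise acting on the drift against fast noise acting on the circular motion.

For $0<\alpha<1$, a square pulse of length $T$ has $\mathcal E_\alpha\propto T^{\alpha-1}\to0$, as in Ref. [3]. For $2<\alpha<3$, many repetitions of (17) drive $\mathcal E_\alpha$ to zero; see Appendix D.

*Conclusions.—* For two spins with bounded exchange in Gaussian $1/f^\alpha$ noise, $1\le\alpha\le2$, open-loop control cannot remove the error of an entangling gate as long as the noise band reaches down to the inverse duration. At leading order, slowing a gate removes the error for $\alpha<1$, and rapid modulation removes it for $2<\alpha<3$. For $1<\alpha\le2$ the best error scales as $J_{\rm m}^{1-\alpha}$, so strong exchange is a resource that pulse design cannot replace.

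The proof of Theorem 1 uses only the exponential coupling and the reality of $H$. With constants depending on the dimension, it also covers a singlet–triplet qubit with a noiseless field gradient, for gates that do not map the gradient axis to plus or minus itself.

We have not optimized the constants, so the bounds give scaling laws and are not numerical benchmarks. Ancillas, feedback and non-Gaussian fluctuators are not treated. The SWAP gate itself has $\delta=0$, so its floor is established only at leading order.

## Appendix A. Sensitivities on all scales

*Existence of (11).* Let $m(\omega)=T^{-1}+|\omega|+\omega^2$. By (2), $P\ge\eta/m$. Also $m\le\frac32(1+\omega^2)$. If $\sigma^2\le\eta/3$, we can therefore write $v=y+z$, where $y$ is independent of $z$ and has spectrum at least $\eta/2m$.

Take a finite sum $\psi=\sum_{j=1}^N\psi_j$, where $\psi_j=\sum_{I\in\mathcal D_j}c_I\phi_I$, and put $a_j^2=\sum_{I\in\mathcal D_j}c_I^2$. Then
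$$
\|\psi_j\|_{L^2}\le2^{j/2}a_j,\qquad \|\psi_j'\|_{L^2}\le2^{1-j/2}a_j.
$$
For $i\le j$ it follows that $\int|\omega||\hat\psi_i||\hat\psi_j|\,d\omega\le C2^{(i-j)/2}a_ia_j$. Summing these estimates and using $2^N\le2T$ gives $\int m|\hat\psi|^2d\omega\le C\sum c_I^2$. By duality, every finite signed measure $\mu$ satisfies
$$
\sum_I\Big(\int\phi_I\,d\mu\Big)^2\le C\int\frac{|\hat\mu|^2}{m}\,d\omega.
$$
For $\sigma^2=c\eta$ with $c$ small, the covariance of $y$ minus that of the tents is thus positive semidefinite. We take it as the covariance of $y_N$. This process has a continuous version, because all other terms in (11) do.

*Proof of Lemma 2.* We average over the offset, a standard device in dyadic analysis [16]. Let $t_0$ be uniform on $[0,2^N)$, and let $\langle\!\langle\cdot\rangle\!\rangle$ average over both $t_0$ and the noise. Define
$$
h_0^2=\Big\langle\!\!\Big\langle\sum_{I\in\mathcal D_0}\|\Gamma_I\|_*^2\Big\rangle\!\!\Big\rangle,\qquad h_j^2=\Big\langle\!\!\Big\langle\sum_{I\in\mathcal D_j}|\mathbb E_j\partial_{\phi_I}U|^2\Big\rangle\!\!\Big\rangle\quad(j\ge1).
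$$
The derivative of $U$ in the supremum norm is bounded by $CJ_{\rm m}T\sup_{[0,T]}e^v$, which has all moments. This justifies the Gaussian calculus below.

*Step 1: tents.* Gaussian integration by parts gives $\mathbb E_j[\xi_IM_{j-1}]=\sigma\,\mathbb E_j\partial_{\phi_I}U$. By Bessel's inequality,
$$
\sigma^2\sum_{I\in\mathcal D_j}|\mathbb E_j\partial_{\phi_I}U|^2\le\mathbb E_j|M_{j-1}-M_j|^2.
$$
Summing over $j$ and using (10), we get $\sum_{j\ge1}h_j^2\le C\varepsilon$.

*Step 2: unit cells.* For functionals of $v$, the operation $\mathbb E_0$ is conditioning on $y$ and on $z$ at $t_0+\mathbb Z$. The remaining noise consists of independent Ornstein–Uhlenbeck bridges. In a cell with local time $t\in[0,1]$, the bridge is
$$
b(t)=\sigma\int_0^1g_u(t)\,d\beta^I_u,\qquad g_u(t)=1_{[u,1]}(t)\,\frac{\sinh(1-t)}{\sinh(1-u)}, \tag{A1}
$$
where the $\beta^I$ are independent Brownian motions. Its covariance is $\sigma^2(1-\partial_t^2)^{-1}$ with Dirichlet boundary conditions.

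For $h$ in the Sobolev space $H^1(I)$, put $L_I(h)=\int_Ih\,d\Gamma_I=\mathbb E_0\partial_{h1_I}U$. Test each real component with $h=1$ and with $h(t)=\int_t^1\Gamma_I$. This shows that $\|\Gamma_I\|_*\le C\|L_I\|$, where $\|L_I\|$ is the dual norm. We bound $L_I$ on $H_0^1(I)$ and on two boundary functions.

The Cameron–Martin space of the bridge is $H_0^1(I)$, with squared norm $\sigma^{-2}\int(h^2+h'^2)$. Integration by parts and Bessel's inequality, as in Step 1, give
$$
\sum_I\big\langle\|L_I|_{H_0^1}\|^2\big\rangle\le\sigma^{-2}\langle|U-M_0|^2\rangle\le C\varepsilon. \tag{A2}
$$

For the boundary functions we use the Clark–Ocone formula [17]. It states that a functional $F$ of independent Brownian motions $\beta^I$, square integrable together with its Malliavin derivative, has variance
$$
\sum_I\int_0^1\big\langle|\mathbb E[D_u^IF\mid\mathcal H_u]|^2\big\rangle\,du.
$$
Here $\mathcal H_u$ records all the $\beta^I$ up to time $u$. We apply it to $U$, conditionally on $y$ and on $z$ at $t_0+\mathbb Z$, and include these data in $\mathcal H_u$. By (A1), $D_u^IU=\sigma\partial_{g_u}U$.

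The data $\mathcal H_u$ determine $y$ and the values of $z$ on the shifted grid $t_0+u+\mathbb Z$. By Jensen's inequality, conditioning on this smaller set of data can only decrease each term. For $u\le\frac12$, the function $g_u$ is supported in the shifted cell $I+u$. There it has boundary values $(1,0)$ and bounded $H^1$ norm. Write $g^u$ for this function when it is placed on a cell of a given grid. Averaging over $t_0$ yields
$$
\int_0^{1/2}\Big\langle\!\!\Big\langle\sum_I|L_I(g^u)|^2\Big\rangle\!\!\Big\rangle du\le C\varepsilon. \tag{A3}
$$
The process $z$ is reversible, so (A3) also holds for the reflection of $g^u$, whose boundary values are $(0,1)$.

For each $u\le\frac12$, any $h\in H^1(I)$ is a combination of these two functions and an element of $H_0^1(I)$. All three terms have norm at most $C\|h\|_{H^1}$. Combining (A2) and (A3) gives $h_0^2\le C\varepsilon$.

*Step 3: indicators.* Let $I\in\mathcal D_j$ with $j\ge1$. Let $I_i^-$ and $I_i^+$ be its leftmost and rightmost subintervals in $\mathcal D_i$. Then
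$$
1_I=\phi_I+\tfrac12\sum_{i=1}^{j-1}\big(\phi_{I_i^-}+\phi_{I_i^+}\big)+\lambda^-+\lambda^+, \tag{A4}
$$
where $\lambda^\pm$ is the linear ramp on $I_0^\pm$ that equals 1 at the endpoint of $I$ and 0 at the other end. Integration by parts gives $|\mathbb E_0\partial_{\lambda^\pm}U|\le C\|\Gamma_{I_0^\pm}\|_*$.

For a term at level $i$, Jensen's inequality lets us replace $\mathbb E_j$ by $\mathbb E_i$ in the mean square. The result depends on the offset only through $t_0\bmod2^i$. Indeed, the part of $y$ that $\mathbb E_i$ leaves unaveraged is Gaussian, and its covariance is that of $y$ minus that of the tents at levels $1,\dots,i$.

Given $t_0\bmod2^i$, an interval of $\mathcal D_i$ is leftmost in its ancestor in $\mathcal D_j$ with probability $2^{i-j}$. The same holds for rightmost intervals. Minkowski's inequality applied to (A4) therefore gives
$$
\Big\langle\!\!\Big\langle\sum_{I\in\mathcal D_j}|\mathbb E_j\partial_IU|^2\Big\rangle\!\!\Big\rangle^{1/2}\le C\sum_{i=0}^j2^{(i-j)/2}h_i.
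$$
This also holds for $j=0$, by the definition of $h_0$. By Young's convolution inequality, the squares sum to at most $C\sum h_i^2\le C\varepsilon$. So (13) holds on average, and hence for some offset. ∎

## Appendix B. A single cell

*Proof of Lemma 3.* Take $I=[0,1]$ and work under $\mathbb E_0$. Put
$$
a=e^vA,\qquad x(t)=\int_0^ta\,dt',\qquad \rho=\sup_I\|a\|,\qquad x_0=\mathbb E_0x.
$$
With $b$ the bridge (A1), we have $a=\dot x_0\exp(b-\frac12\mathbb E_0b^2)$. By hypothesis, $\|\dot x_0\|\le\rho_0$. We may assume $\rho_0\le1$.

As a quadratic form, the covariance of $b$ is at most $\sigma^2\min(t,t')$. So $b$ is an independent summand of $\sigma\beta$, for some Brownian motion $\beta$. With $\Xi(t)=e^{\sigma\beta_t-\sigma^2t/2}$, it follows that $\exp(b-\frac12\mathbb E_0b^2)=\mathbb E_0[\Xi\mid b]$. Itô's product rule gives
$$
x(t)=\mathbb E_0\Big[\Xi(t)x_0(t)-\sigma\int_0^tx_0\,\Xi\,d\beta\ \Big|\ b\Big].
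$$
Since $\sigma\le1$, each moment of $\sup\Xi$ is bounded by a constant. By the Burkholder–Davis–Gundy inequality, the $L^4$ norm of $x(t)$ is at most $C(|x_0(t)|+\|x_0\|_{L^2})$. Hence
$$
(\mathbb E_0\rho^6)^{1/6}\le C\rho_0,\qquad (\mathbb E_0\|x\|_*^4)^{1/4}\le C\|x_0\|_*. \tag{B1}
$$

Let $U(t)$ and $Z(t)$ be as in Lemma 1(c), and put $\zeta=U^{-1}Z$. Then $\partial_{[0,t]}U_I=U(1)\zeta(t)$. Integration by parts gives
$$
\zeta(t)=U(t)^{-1}x(t)U(t)-\int_0^tU^{-1}[x,a]\,U\,dt'.
$$
Since $\|U(t)-1\|\le\rho$, we obtain
$$
\|U(1)\zeta-x\|_*\le6\rho\|x\|_*,\qquad \|Z\|_*\le(1+6\rho)\|x\|_*. \tag{B2}
$$

Averaging the first inequality with (B1) gives $\|\Gamma_I^\circ-x_0\|_*\le C\rho_0\|x_0\|_*$. Fix $\rho_0$ so that $C\rho_0\le\frac12$. Then $\|x_0\|_*\le2\|\Gamma_I^\circ\|_*$.

Finally, $Y_I=\mathbb E_0[U(1)-Z(1)]$. Convexity of $\nu$, followed by (7), (B2) and (B1), yields
$$
\nu(Y_I)\le1+C\,\mathbb E_0\big[(1+\rho)^3\|x\|_*^2\big]\le1+C\|x_0\|_*^2\le1+C\|\Gamma_I^\circ\|_*^2.
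$$
The lemma follows because $1-f\le(\nu-1)_+$. ∎

## Appendix C. Leading-order lower bounds

Let $J_{\rm m}=1$, $1\le\alpha\le2$ and $\mathcal E_\alpha<\infty$. Since $|\omega|^{-\alpha}$ is not integrable at zero, $\Lambda(T)=0$. Thus
$$
\mathcal E_\alpha=\int|\omega|^{2-\alpha}|\hat\Lambda|^2\,d\omega/2\pi.
$$
We now use the $4\times4$ propagator, with generator $a=-iH$. Because $\det W_0=1$, the gate $OW_0(T)$ equals $i^me^{-i\pi k/4}\operatorname{diag}(1,1,1,e^{i\pi k})$ for some integer $m$. Therefore
$$
\|\operatorname{Im}W_0(T)\|\ge\sin(\pi k/4)\ge k/2. \tag{C1}
$$

*Case of $\alpha=2$.—* In Lemma 1(c) we have $Z=W_0\Lambda$, so $Z(T)=0$. Equation (7) gives $k/2\le2\int|\Lambda|^2dt=2\mathcal E_2$.

*Choice of a grid.—* For $\alpha<2$ we sum over dyadic intervals, as in the sewing arguments of rough-path theory [18]. Let $G_I$ and $X_I$ now denote the noiseless propagator and its derivative. Then $|X_I|$ is the norm of the increment of $\Lambda$ over $I$.

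Use a uniformly shifted dyadic grid with all lengths $\tau=2^j\le2^N$, $j\in\mathbb Z$, where $2^N\ge2T$. Put $x_\tau^2=\sum_{|I|=\tau}|X_I|^2$. The average of $\sum_\tau\tau^{\alpha-1}x_\tau^2$ over the shift is
$$
\int|\hat\Lambda|^2\sum_\tau\tau^{\alpha-2}|e^{i\omega\tau}-1|^2\,\frac{d\omega}{2\pi}\le C\mathcal E_\alpha.
$$
With probability at least $\frac12$, one interval of length $2^N$ contains $[0,T]$. We can therefore fix a grid with this property and with
$$
\sum_\tau\tau^{\alpha-1}x_\tau^2\le\mathcal E:=C\mathcal E_\alpha. \tag{C2}
$$
On that top interval, $X=0$ and $Y=W_0(T)$.

*Case of $\alpha=1$.—* On short intervals $Y_I=1+O(|I|^2)$, so $\prod_{|I|=\tau}f(Y_I)\to1$ as $\tau\to0$. Iterating Lemma 1(a) gives $1\le f(W_0(T))+\mathcal E$. By (C1), $\mathcal E_1\ge ck$. This is a form of the familiar estimate of a holonomy by an area [19].

*Case of $1<\alpha<2$.—* We may assume $\mathcal E\le1$. Define
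$$
S=i\operatorname{Im}G,\qquad Q=X-S,\qquad D=i\operatorname{Im}Q=-i\operatorname{Im}Y.
$$
Then $Q=\operatorname{Re}X+D$. On short intervals, $Q_I$ and $D_I$ are $O(|I|^2)$, because $a$ is imaginary. For an interval with halves 1 and 2, direct expansion gives
$$
Q=Q_2\bar G_1+G_2Q_1+2X_2S_1,\qquad D=D_2\bar G_1+G_2D_1+X_2\bar Q_1-Q_2\bar X_1. \tag{C3}
$$

The first identity implies
$$
\|Q\|\le\|Q_2\|+(1+2|X_2|)\|Q_1\|+2|X_1||X_2|.
$$
The amplitude bound and (C2) give $|X_I|\le C\min\{\tau,\tau^{(1-\alpha)/2}\}$ for $|I|=\tau$. This is summable over dyadic $\tau$, so iteration yields
$$
\|Q_I\|\le C\sum_{I'\subsetneq I}|X_{I'}|^2.
$$
Subintervals of length $\tau'$ contribute at most $\min\{C\tau\tau',x_{\tau'}^2\}$ to this sum for one $I$ of length $\tau$. They contribute $x_{\tau'}^2$ for all such $I$ together. Hence $q_\tau=(\sum_{|I|=\tau}\|Q_I\|^2)^{1/2}$ satisfies
$$
q_\tau\le C\sum_{\tau'}\min\big\{(\mathcal E\tau)^{1/2}\tau'^{\,1-\alpha/2},\ \mathcal E\tau'^{\,1-\alpha}\big\}\le C(\mathcal E\tau^{\alpha-1})^{1/\alpha}. \tag{C4}
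$$
The sum is geometric on both sides of $\tau'=(\mathcal E/\tau)^{1/\alpha}$.

Put $d_\tau=\sum_{|I|=\tau}\|D_I\|$, which tends to zero with $\tau$. The second identity in (C3) gives
$$
d_{2\tau}\le d_\tau+x_\tau q_\tau.
$$
Let $\vartheta=\mathcal E^{4/(2+\alpha)}\le1$, and choose a dyadic $\tau_*$ with $\tau_*^{\alpha-1}$ within a factor 2 of $\mathcal E/\vartheta$. By (C2) and (C4),
$$
x_\tau\le C\sqrt\vartheta\,(\tau/\tau_*)^{-(\alpha-1)/2},\qquad q_\tau\le C\sqrt\vartheta\,(\tau/\tau_*)^{(\alpha-1)/\alpha}.
$$
Since $\alpha<2$, the products $x_\tau q_\tau$ with $\tau\le\tau_*$ sum to at most $C\vartheta$.

For $\tau>\tau_*$ we use $q_\tau\le x_\tau+d_\tau$ instead. It gives $d_{2\tau}\le(1+x_\tau)d_\tau+x_\tau^2$. On these scales $\sum x_\tau\le C$ and $\sum x_\tau^2\le C\vartheta$.

Thus $d_\tau\le C\vartheta$ on every scale. At the top, (C1) gives $k\le C\mathcal E^{4/(2+\alpha)}$. This is the lower bound in (5). ∎

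## Appendix D. Remaining upper bounds

*Case of $2<\alpha<3$.—* Divide each rotation into $m$ steps of angle $\theta=\pi k/4m$. Perform each step by (17), with $n=1$ and $\Delta=\theta^{-1/3}$. Then $r$, $\tau$ and $|\varphi|$ are of order $\theta^{1/3}$, and $p\ge8\theta^{2/3}$. In particular $2|\varphi|\le\tau$ and $\theta\le\tau$, so the amplitude bound holds. The total duration is $T\le Cr^{-2}$, and $|\Lambda|\le Cr$.

We claim that the mean of $\Lambda$ over one step is $O(r^2)$. The contribution of the three $R_1$ rotations has zero time integral. The drifts of $B_\pm$ and the rotation $R_2$ contribute $O(r^2)$ pointwise. Within a block, the two circular motions differ by a rotation through $\pi$ about $e_3$, so their transverse integrals cancel. Each circle is perpendicular to its rotation axis, so its $e_3$ component is at most $2r^2$. This proves the claim.

Write $\Lambda=\Lambda_a+\Lambda_b$, where $\Lambda_a$ is the mean on each step. Both $\Lambda_a$ and the primitive $\Pi$ of $\Lambda_b$ are $O(r^2)$ and supported in $[0,T]$. Splitting the frequency integral at $|\omega|=1/T$ gives
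$$
\int|\omega|^{2-\alpha}|\hat\Lambda_a|^2d\omega\le Cr^4T^{\alpha-1}\le Cr^{6-2\alpha}.
$$
Hölder's inequality gives
$$
\int|\omega|^{2-\alpha}|\hat\Lambda_b|^2d\omega\le C\|\Pi\|_{L^2}^{\alpha-2}\|\Lambda_b\|_{L^2}^{4-\alpha}\le CTr^\alpha\le Cr^{\alpha-2}.
$$
Both tend to zero as $m\to\infty$. Hence $E_\alpha(k)=0$, which completes the proof of Theorem 2. ∎

*Proof of Corollary (ii).—* Set $J_{\rm m}=1$ and use (17) with $\tau_0=1$. The duration is bounded and $\Lambda$ is closed. By (18), $\mathcal E_\alpha\le C$ uniformly for $1\le\alpha\le2$.

The unitary $W_0^\dagger W$ has generator $(e^v-1)\dot\Lambda$. Two iterations of its integral equation give
$$
\Big|W_0^\dagger W-1-\int v\,d\Lambda\Big|\le C\int|e^v-1-v|\,dt+C\Big(\int|e^v-1|\,dt\Big)^2.
$$
For Gaussian $v$ with $\langle v^2\rangle\le1$, the right side has mean square at most $C\langle v^2\rangle^2$. Also $\langle|\int v\,d\Lambda|^2\rangle\le P_0\mathcal E_\alpha$ and $\mathscr F\le\frac18|W-W_0|^2$. Rescaling time gives the stated bound. ∎
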